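# Interval vs. Point Temporal Logic Model Checking under Homogeneity: Tight Succinctness Bounds and the State-Based Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bozzelli, Molinari, Montanari, Peron, and Sala compared three semantics of the interval logic HS with point-based logics, over finite Kripke structures and under the homogeneity assumption. They showed that trace-based HS is equivalent to LTL and at least exponentially more succinct, that computation-tree-based HS is equivalent to finitary CTL\*, and that state-based HS is incomparable with LTL, CTL, and CTL\*.

We strengthen all three results in the same setting. Translating HS formulas of length $n$ into LTL (trace-based semantics), or into finitary CTL\* or CTL\* (computation-tree-based semantics), takes length $2^{2^{\Theta(n)}}$ in the worst case. The lower bounds use $O(n)$ proposition letters and hold even if subformulas are shared. State-based HS is equivalent to finitary CTL\* extended with a backward path quantifier. Its common fragment with CTL\* is exactly finitary CTL\*, and its common fragment with LTL consists exactly of the LTL-definable safety properties.

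## 1 Introduction

*Point-based temporal logics*, such as LTL and CTL\*, specify a system through the states that its computations visit. *Interval temporal logics* instead evaluate formulas on stretches of a computation. The best known of these is Halpern and Shoham's logic HS [9]. In HS model checking [12], the intervals are the finite paths of a Kripke structure. Under the *homogeneity assumption*, adopted throughout this paper, a letter is true on a path when it is true at all its states.

Bozzelli et al. [3] distinguish three semantics. Time branches in both directions in $\mathsf{HS_{st}}$, only towards the future in $\mathsf{HS_{ct}}$, and not at all in $\mathsf{HS_{lin}}$. They prove that $\mathsf{HS_{lin}}$ is equivalent to LTL, with an at least exponential succinctness gap, and that $\mathsf{HS_{ct}}$ is equivalent to finitary CTL\*. They also prove that $\mathsf{HS_{st}}$ strictly extends $\mathsf{HS_{ct}}$ and is incomparable with LTL, CTL, and CTL\*. Their translations out of HS pass through first-order logic and give no elementary size bound.

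Bozzelli and Peron [4] later obtained an exponential gap already between the fragment AB and LTL with past. Della Monica et al. [5] proved that finite satisfiability of the fragment BE is EXPSPACE-complete. Their normal form adds proposition letters and preserves satisfiability, not equivalence. To our knowledge, the literature contains neither an elementary translation of full HS into LTL or CTL\* nor a super-exponential lower bound, and it offers no point-based counterpart of $\mathsf{HS_{st}}$.

**Our contribution.** Write $|\varphi|$ for the length of a formula and $\|\varphi\|$ for the number of its distinct subformulas. As in [3], two formulas are *equivalent* if they have the same finite Kripke structures as models.

**Theorem 1.1.** *Assume homogeneity, and consider any of the translations from $\mathsf{HS_{lin}}$ to LTL, from $\mathsf{HS_{ct}}$ to finitary CTL\*, and from $\mathsf{HS_{ct}}$ to CTL\*.*

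1. *For every HS formula $\psi$, one can construct an equivalent formula of length $2^{2^{O(|\psi|)}}$, and also one of length $2^{2^{O(\|\psi\|^2)}}$.*
2. *There are HS formulas $\psi_n$ of length $O(n)$, over $n+4$ letters, such that every equivalent formula has $2^{2^{\Omega(n)}}$ distinct subformulas.*

**Theorem 1.2.** *Under homogeneity and over finite Kripke structures:*

1. *$\mathsf{HS_{st}}$ is as expressive as finitary CTL\* extended with a quantifier over finite backward paths.*
2. *A property is expressible in both $\mathsf{HS_{st}}$ and CTL\* iff it is expressible in finitary CTL\*.*
3. *An LTL formula is expressible in $\mathsf{HS_{st}}$ iff it is expressible in $\mathsf{HS_{ct}}$ iff it defines a safety language.*

| | Bozzelli et al. [3] | This paper |
|---|---|---|
| $\mathsf{HS_{lin}}$ to LTL | exponential lower bound, non-elementary upper bound | $2^{2^{\Theta(n)}}$ |
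| $\mathsf{HS_{ct}}$ to (finitary) CTL\* | non-elementary upper bound | $2^{2^{\Theta(n)}}$ |
| $\mathsf{HS_{st}}$ vs. CTL\* | incomparable | common part is finitary CTL\* |
| $\mathsf{HS_{st}}$, $\mathsf{HS_{ct}}$ vs. LTL | incomparable | common part is safety LTL |

Several ingredients have precedents.

- Our intermediate logic is essentially the polarized CTL with past, without counting, of Schlingloff [13] and Benerecetti et al. [1]. The safety/co-safety normal forms of [1] are close in spirit to the $\mathsf{HS_{ct}}$ part of Theorem 1.2(3).
- Ordering merging runs by age is familiar from determinization [11]. A related bound on overlapping intervals is central to [5].
- Past elimination goes back to Gabbay [8], and Boker, Lehtinen, and Sickert [2] gave an elementary translation of reset cascades into LTL. Here it is only a tool, and we prove the version that we need.
- The lower bound for LTL adapts the comparison with the first position used in [7, 10]. Finitary CTL\* requires a different, probabilistic argument.

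**Structure of the paper.** Section 2 fixes the notation. Section 3 translates HS into a point-based logic with past, and Section 4 removes the past. Section 5 proves the matching lower bounds. Section 6 deals with $\mathsf{HS_{st}}$, and Section 7 lists some remaining questions.

## 2 Preliminaries

### 2.1 Kripke structures and trees

A *Kripke structure* $\mathcal K$ consists of states labelled by sets of proposition letters, a left-total transition relation, and an initial state. A *trace* is a non-empty finite path. A path is *initial* if it starts at the initial state.

A *tree* is a Kripke structure in which every state, or *node*, is reached by exactly one initial trace. We write $x\le y$ if $x$ is $y$ or an ancestor of $y$. The trace from $x$ to $y$ is then denoted by $[x,y]$, and the parent of $y$ by $y^-$. Infinite words are trees without branching. The *computation tree* $\mathcal C(\mathcal K)$ is the unwinding of $\mathcal K$ from its initial state.

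### 2.2 Standard temporal logics

CTL\* has the syntax
$$\varphi::=\top\mid p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\mathsf X\varphi\mid\varphi\,\mathsf U\,\varphi\mid\exists\varphi,$$
with the usual semantics and abbreviations. LTL is its quantifier-free fragment. We write $\mathcal K\models\varphi$ if all initial infinite paths satisfy $\varphi$.

*Finitary* CTL\* is evaluated on traces. Its quantifier $\exists_f$ ranges over the traces from the current state, and $\mathsf X\varphi$ is false at the last position. Here $\mathcal K\models\varphi$ means that all initial traces satisfy $\varphi$. In both logics, a *state formula* is a Boolean combination of letters and quantified formulas. Neither logic distinguishes $\mathcal K$ from $\mathcal C(\mathcal K)$.

The following classical facts are needed only in Section 6.

**Proposition 2.1** (see [6]).

1. *For languages of non-empty finite words, LTL-definability, first-order definability, and star-freeness coincide. This class is closed under Boolean operations, concatenation, and reversal. Each of its languages has finitely many syntactic congruence classes, all star-free.*
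2. *For languages of infinite words, LTL-definability and first-order definability coincide. Such a language $L$ is $\omega$-regular, and its non-empty finite prefixes form a star-free language. It has a* threshold *$h$ such that $uv^jw\in L\iff uv^hw\in L$ for all $j\ge h$, all finite $u,v$, and all infinite $w$.*

### 2.3 The interval temporal logic HS

HS formulas are built from $\top$ and letters by Boolean connectives and modalities, and are evaluated on traces. A letter holds on $\rho$ if it labels every state of $\rho$. The formula $\langle B\rangle\varphi$ (resp., $\langle E\rangle\varphi$) holds on $\rho$ if $\varphi$ holds on some non-empty proper prefix (resp., suffix) of $\rho$. The formula $\langle\bar B\rangle\varphi$ (resp., $\langle\bar E\rangle\varphi$) holds if $\varphi$ holds on some trace that has $\rho$ as a proper prefix (resp., suffix). BE is the fragment with $\langle B\rangle$ and $\langle E\rangle$ only. The formula $\mathit{pt}=\neg\langle B\rangle\top$ defines the one-state traces.

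For the upper bounds, we also take as primitive the reflexive versions $\langle X\rangle^=\varphi\equiv\varphi\vee\langle X\rangle\varphi$ of these four modalities. The other eight modalities of HS are then definable:
$$\langle A\rangle\varphi=\langle E\rangle^=(\mathit{pt}\wedge\langle\bar B\rangle^=\varphi),\qquad \langle L\rangle\varphi=\langle A\rangle(\neg\mathit{pt}\wedge\langle A\rangle\varphi),$$
$$\langle O\rangle\varphi=\langle E\rangle(\neg\mathit{pt}\wedge\langle\bar B\rangle\varphi),\qquad\langle D\rangle\varphi=\langle B\rangle\langle E\rangle\varphi,\qquad\langle\bar D\rangle\varphi=\langle\bar B\rangle\langle\bar E\rangle\varphi.$$
Exchanging $B$ and $E$ gives $\langle\bar A\rangle$, $\langle\bar L\rangle$, and $\langle\bar O\rangle$. Each definition uses $\varphi$ once, so expanding them increases both size measures by at most a constant factor.

### 2.4 The three semantic variants

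We write $\mathcal K\models_{\sf st}\psi$ if all initial traces of $\mathcal K$ satisfy $\psi$, and $\mathcal K\models_{\sf ct}\psi$ if $\mathcal C(\mathcal K)\models_{\sf st}\psi$. Finally, $\mathcal K\models_{\sf lin}\psi$ if $\pi\models_{\sf st}\psi$ for every initial infinite path $\pi$, viewed as a tree without branching.

**Proposition 2.2** ([3, Section 4]).

1. *Every LTL-definable language of non-empty finite words over an alphabet $\Gamma$ is defined by a BE formula whose atoms are the letters $a\in\Gamma$, where $a$ denotes $a^+$.*
2. *$\mathsf{HS_{ct}}$ is as expressive as finitary CTL\*, and it is subsumed by both CTL\* and $\mathsf{HS_{st}}$.*

## 3 From HS to a point-based logic with past

In this section, we translate HS over trees into *node formulas*, at the cost of one exponential. Their syntax is
$$\theta::=\top\mid p\mid\neg\theta\mid\theta\wedge\theta\mid\mathsf Y\theta\mid\theta\,\mathsf S\,\theta\mid\exists\mathsf X(\theta\,\mathsf U\,\theta).$$
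At a node $y$:

- $\mathsf Y\alpha$ holds if $y^-$ exists and satisfies $\alpha$;
- $\alpha\,\mathsf S\,\beta$ holds if $\beta$ holds at some $x\le y$ and $\alpha$ holds at all $z$ with $x<z\le y$;
- $\exists\mathsf X(\alpha\,\mathsf U\,\beta)$ holds if $\beta$ holds at some $z>y$ and $\alpha$ holds strictly between $y$ and $z$.

**Definition 3.1.** A *descending automaton* consists of a finite linearly ordered set $Q$ of states and of node formulas $[\iota=q]$, $[f(p)=q]$, and $[q\in F]$, for $p,q\in Q$, called *tests*. At every node $y$ of every tree, the tests must describe a state $\iota_y$, a map $f_y:Q\to Q$ with $f_y(q)\le q$ for all $q$, and a set $F_y\subseteq Q$. The runs are given by
$$r(x,x)=\iota_x,\qquad r(x,y)=f_y(r(x,y^-))\quad\text{for }y>x.$$
The automaton *recognizes* an HS formula $\varphi$ if, in every tree, $[x,y]$ satisfies $\varphi$ exactly when $r(x,y)\in F_y$.

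We will show that a modality costs at most one extra state. To move left endpoints, we have to compare the origins of runs. Let $\mathit{org}_y(q)=\{x\le y: r(x,y)=q\}$.

**Lemma 3.2.** *For a descending automaton with $k$ states, the following properties of a node $y$ are expressed by node formulas that, together, add $k^{O(1)}$ subformulas to the tests:*

- *$\mathit{Reach}_q$: the set $\mathit{org}_y(q)$ is non-empty;*
- *$\mathit{Old}_{p,q}$: some element of $\mathit{org}_y(p)$ is smaller than all elements of $\mathit{org}_y(q)$;*
- *$\mathit{New}_{p,q}$: some element of $\mathit{org}_y(p)$ is greater than all elements of $\mathit{org}_y(q)$.*

*Proof.* The set $\mathit{org}_y(q)$ is the union of the sets $\mathit{org}_{y^-}(q')$ with $f_y(q')=q$, together with $y$ if $\iota_y=q$. For $Z\in\{\mathit{Old},\mathit{New}\}$, put
$$\mathit{Prev}^Z_{p,q}=\bigvee_{p'\ge p}\Big([f(p')=p]\wedge\mathsf Y\mathit{Reach}_{p'}\wedge\bigwedge_{q'\ge q}\big([f(q')=q]\to\mathsf YZ_{p',q'}\big)\Big).$$
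The three properties then satisfy
$$\begin{aligned}
\mathit{Reach}_q&\leftrightarrow[\iota=q]\vee\textstyle\bigvee_{q'\ge q}([f(q')=q]\wedge\mathsf Y\mathit{Reach}_{q'}),\\
\mathit{Old}_{p,q}&\leftrightarrow([\iota=p]\wedge\neg\mathit{Reach}_q)\vee\mathit{Prev}^{\mathit{Old}}_{p,q},\\
\mathit{New}_{p,q}&\leftrightarrow\neg[\iota=q]\wedge([\iota=p]\vee\mathit{Prev}^{\mathit{New}}_{p,q}).
\end{aligned}$$
We solve these equations for $\mathit{Reach}$ first, and within each family in decreasing lexicographic order of the indices. Each equation then reads $Z\leftrightarrow\Phi(\mathsf YZ)$, where $\mathsf YZ$ occurs only positively and everything else is already defined. By monotonicity, its right-hand side equals $\Phi(\bot)\vee(\Phi(\top)\wedge\mathsf YZ)$. Its unique solution is therefore $\Phi(\top)\,\mathsf S\,\Phi(\bot)$. ∎

**Lemma 3.3.** *Let $\varphi$ be recognized by a descending automaton with $k$ states, and let $X\in\{B,E,\bar B,\bar E\}$. Then each of $\langle X\rangle\varphi$ and $\langle X\rangle^=\varphi$ is recognized by one with at most $k+1$ states, whose tests add $k^{O(1)}$ subformulas.*

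*Proof.* *Case $B$.* Add a new least state $0$. At a node $y$, send $q$ to $0$ if $q=0$ or $q\in F_{y^-}$, and to $f_y(q)$ otherwise. A run is in $0$ exactly when some proper prefix was accepted. The accepting set is $\{0\}$, or $\{0\}\cup F_y$ in the reflexive case.

*Case $\bar B$.* Keep $\iota$ and $f$. By induction on $q$, define
$$\mathit{Acc}_q=\exists\mathsf X\Big([f(q)=q]\ \mathsf U\ \Big(\bigvee_{p\le q}([f(q)=p]\wedge[p\in F])\vee\bigvee_{p<q}([f(q)=p]\wedge\mathit{Acc}_p)\Big)\Big).$$
This holds at $y$ iff a run that is in $q$ at $y$ accepts at some proper descendant of $y$. The new acceptance test is $\mathit{Acc}_q$, or $[q\in F]\vee\mathit{Acc}_q$ in the reflexive case.

*Cases $E$ and $\bar E$.* Let $R_y=\{q:\mathit{org}_y(q)\ne\emptyset\}$ and
$$I(x,y)=\{q\in R_y: t_y(q)\lhd x\},$$
where $t_y$ and $\lhd$ are chosen as follows.

| Formula | $t_y(q)$ | $\lhd$ | The formula holds on $[x,y]$ iff | $I(y,y)$ |
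|---|---|---|---|---|
| $\langle\bar E\rangle\varphi$ | $\min\mathit{org}_y(q)$ | $<$ | $I(x,y)$ meets $F_y$ | $f_y(R_{y^-})$ |
| $\langle\bar E\rangle^=\varphi$ | $\min\mathit{org}_y(q)$ | $\le$ | $I(x,y)$ meets $F_y$ | $R_y$ |
| $\langle E\rangle\varphi$ | $\max\mathit{org}_y(q)$ | $\le$ | $R_y\setminus I(x,y)$ meets $F_y$ | $R_y$ |
| $\langle E\rangle^=\varphi$ | $\max\mathit{org}_y(q)$ | $<$ | $R_y\setminus I(x,y)$ meets $F_y$ | $R_y\setminus\{\iota_y\}$ |

At the root, $R_{y^-}$ is taken to be empty. For $y>x$, in the first two rows we have $I(x,y)=f_y(I(x,y^-))$. In the last two rows we have
$$I(x,y)=R_y\setminus\big(\{\iota_y\}\cup f_y(R_{y^-}\setminus I(x,y^-))\big)\subseteq f_y(I(x,y^-)).$$
Hence $|I(x,y)|\in\{0,\dots,k\}$ never increases along a run. We take this number as the new state.

The sets $\mathit{org}_y(q)$ are disjoint, so $t_y$ orders $R_y$ linearly. The set $I(x,y)$ is an initial segment of this order and can thus be recovered from its cardinality. Lemma 3.2 provides $R_y$ and the order. Consequently, the new initial state, transition map, and accepting set at $y$ can be computed in time $k^{O(1)}$ from the truth values, at $y$ and $y^-$, of the old tests and of the formulas of Lemma 3.2. If a computed transition is undefined or increasing, no run uses it, and we redirect it to $0$. The new tests are therefore Boolean circuits of size $k^{O(1)}$ over those formulas and their $\mathsf Y$-versions. ∎

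**Theorem 3.4.** *Every HS formula $\psi$ is recognized by a descending automaton. Moreover, one can construct a node formula $\theta$ that holds at the root of a tree $T$ iff $T\models_{\sf st}\psi$. It can be chosen with $\|\theta\|\le2^{O(|\psi|)}$, and it can be chosen with $\|\theta\|\le 2^{O(\|\psi\|^2)}$.*

*Proof.* The formula $\top$ needs one state. A letter needs two, the lower one recording that the letter has failed. Negation complements $F$, and conjunction is the product construction with the lexicographic order. By Lemma 3.3, $\psi$ is recognized with at most $2^{|\psi|}$ states and with $2^{O(|\psi|)}$ subformulas in the tests. Apply this to $\neg\langle\bar B\rangle^=\neg\psi$ and let $\theta=\bigvee_q([\iota=q]\wedge[q\in F])$.

For the second bound, list the distinct subformulas $\psi_1,\dots,\psi_m$ bottom-up. After step $i$, we have a single pair $(\iota,f)$ with an accepting set for each of $\psi_1,\dots,\psi_i$. We maintain the following invariant, with $b_0=1$ and $b_{i+1}=b_i(1+2^i)$: for every $y$, the path from the root to $y$ splits into at most $b_i$ segments, on each of which $x\mapsto r(x,y)$ takes at most $2^i$ values.

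Boolean connectives and $\bar B$ only require a new accepting set. For a letter or for $B$, we add one descending bit to the state. For $E$ and $\bar E$, we add the component $|I(x,y)|$. It is monotone in $x$ and at most $|R_y|\le b_i2^i$, so at most $b_i2^i$ further cuts make it constant on each segment. Thus the invariant is preserved.

After each step, we replace $r(x,y)$ by its rank in $R_y$, ordered by $\min\mathit{org}_y$. This renaming is injective at each $y$. Ranks do not increase along a run, because every state ranked at most $f_y(p)$ at $y$ is the image of a state ranked at most $p$ at $y^-$. As in Lemma 3.3, the new tests cost polynomially many subformulas in the number of states. After step $i$ there are at most $b_i2^i=2^{O(m^2)}$ states, and the bound follows. ∎

## 4 From past to future modalities

We now remove $\mathsf Y$ and $\mathsf S$ at the cost of a second exponential. Along a path, the truth values of the subformulas evolve as a cascade of bits: whether and how a bit is overwritten depends only on the earlier bits. We first describe such cascades in LTL.

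### 4.1 Describing cascades in LTL

Fix $N\ge1$. A *store* is a vector $c\in\{0,1\}^N$. An *action* $d$ is a vector in $\{0,1,*\}^N$ together with an *output* in $\{\mathit{go},\mathit{yes},\mathit{no}\}$. It *writes* bit $i$ if $d_i\ne*$. For $H\subseteq\{1,\dots,N\}$, the store $c\oplus_Hd$ is obtained from $c$ by copying $d_i$ into each bit $i\in H$ that $d$ writes.

A *rule* is a map $a$ from stores to actions such that $a(c)_i$ depends only on $c_1,\dots,c_{i-1}$. We interpret LTL on infinite words $a_0a_1\cdots$ of rules, with a letter $[c\mapsto d]$ that is true at position $t$ iff $a_t(c)=d$. The *$H$-run from $c$ at position $j$* is the sequence $(c^t,d^t)_{t\ge j}$ given by
$$c^j=c,\qquad d^t=a_t(c^t),\qquad c^{t+1}=c^t\oplus_Hd^t.$$

An *observer* is a deterministic automaton reading pairs $(c,d)$, whose states are partially ordered so that every transition stays in place or goes down. Its *height* is the largest number of steps in a strictly descending chain. On every run it stabilizes in a *limit state*. Its state *at position $t$* is its state before reading that position, and its state *at $\infty$* is the limit state.

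**Lemma 4.1.** *Let $P$ be a partial order with $k$ elements and height at most $m$. Suppose that each position $j$ carries a map $g_j:P\to P$ with $g_j(p)\le p$, and that an LTL formula $\gamma_{p,q}$ of length at most $s$ holds at $j$ iff $g_j(p)=q$. Then an LTL formula $\Lambda_{p,q}$ of length $s(2k)^{O(m+1)}$ holds at $j$ iff the sequence $p,\ g_j(p),\ g_{j+1}(g_j(p)),\dots$ has limit $q$.*

*Proof.* Put $\Lambda_{q,q}=\mathsf G\gamma_{q,q}$ and, for $p\ne q$,
$$\Lambda_{p,q}=\bigvee_{p'<p}\gamma_{p,p}\,\mathsf U\,(\gamma_{p,p'}\wedge\mathsf X\Lambda_{p',q}).$$
The recursion has depth at most $m+1$. ∎

Consider an $H$-run starting at $j$ and a position $t\ge j$. Set a pointer $\tau$ to $j$ and scan the bits of $H$ in increasing order. If the current bit is written by one of $d^\tau,\dots,d^{t-1}$, declare it *found* and move $\tau$ just past the first such action. Otherwise leave $\tau$ unchanged. The set of found bits is the *signature* $\mathit{sig}(t)$. Two facts follow directly from this definition.

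**(a)** We have $\mathit{sig}(j)=\emptyset$. If $d^t$ writes no bit of $H\setminus\mathit{sig}(t)$, then $\mathit{sig}(t+1)=\mathit{sig}(t)$. Otherwise, for the least such bit $i$,
$$\mathit{sig}(t+1)=\{h\in\mathit{sig}(t):h<i\}\cup\{i\},$$
and the final pointer for $t+1$ is $t+1$. The characteristic vector of the signature thus grows lexicographically, and it changes fewer than $2^N$ times.

**(b)** We have $\mathit{sig}(t)=H$ iff $d^j\cdots d^{t-1}$ contains, at strictly increasing positions, writes of all bits of $H$ in increasing order.

**Lemma 4.2.** *Suppose that an $H$-run starting at $j$ has signature $J$ and store $c$ at position $t$. Consider any $J$-run starting at $j$ whose initial store agrees with $c$ outside $J$. Scanning the bits of $J$ on this second run, up to $t$, finds all of them with the same pointers, and its store at $t$ is $c$.*

*Proof.* Let $\tau_i$ be the pointer of the first run after the bits up to $i$ have been treated, with $\tau_0=j$. We show by induction on $i$ that the two runs agree on bits $1,\dots,i$ at all positions from $\tau_i$ to $t$. By the induction hypothesis, the $i$-th entries of their actions coincide from $\tau_{i-1}$ to $t$.

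If $i\in J$, the first write of $i$ in this range occurs at $\tau_i-1$ in both runs. Both runs execute it and all later writes of $i$, so they agree on bit $i$ from $\tau_i$ to $t$.

If $i\notin J$, then either $i\notin H$ or $i$ is not written at positions $\tau_{i-1},\dots,t-1$. So in the first run bit $i$ equals $c_i$ from $\tau_{i-1}$ to $t$. In the second run it always equals $c_i$. ∎

**Proposition 4.3.** *Let $O$ be an observer with at most four states, $c$ a store, and $q$ a state of $O$. There is an LTL formula of length $2^{O(N^5)}$ that holds at $j$ iff $q$ is the limit state of $O$ on the $\{1,\dots,N\}$-run from $c$ at $j$.*

*Proof.* We construct such formulas for all $H$-runs and all observers, by induction on $|H|$. Let $\mathit{len}(r,m,k)$ bound their length when $|H|\le r$ and the observer has height at most $m$ and at most $k$ states. For $H=\emptyset$ the store is constant, and Lemma 4.1 gives $\mathit{len}(0,m,k)\le2^{O(N)}(2k)^{O(m+1)}$.

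Let $H\ne\emptyset$. For an $H$-run starting at $j$, let $e(j)$ be the first position with signature $H$, or $\infty$ if there is none. For $J\subseteq H$ and a state $p$, let $O[J,p]$ be the following observer. It first waits for writes of the bits of $J$, in increasing order and at strictly increasing positions. From the next position on, it simulates $O$ starting in $p$. This adds at most $N$ to both the height and the number of states.

*Step 1: the run up to $e(j)$.* We construct a formula $\mathit{Pre}(O,c,q)$ that holds at $j$ iff, on the $H$-run from $c$ at $j$, the state of $O$ at $e(j)$ is $q$.

Cut the run into maximal *zones* of constant signature. Describe a zone with first position $t$ by the triple $(J,c',p)$ consisting of its signature, the store at $t$, and the state of $O$ at $t$.

Suppose that $J\ne H$, and run $O[J,p]$ on the $J$-run from $c'$ *at position $j$*. By (a) and Lemma 4.2, the simulation of $O$ starts exactly at $t$, and the store there is $c'$. From $t$ on, the $J$-run coincides with the original run up to and including the first action that writes a bit of $H\setminus J$. By (a), that action is the last one of the zone.

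Modify $O[J,p]$ so that, on reading such an action during the simulation, it enters an absorbing state naming the triple of the next zone. It can compute this triple using (a), $\oplus_H$, and the transitions of $O$.

We now define a map $\sigma$, depending on $j$, on all the at most $4^Nk$ triples. For $J\ne H$, consider the limit state of the modified observer on the $J$-run from $c'$ at $j$.

- If it names a triple, that triple is $\sigma(J,c',p)$.
- If it is a state $p'$ of $O$, put $\sigma(J,c',p)=(H,c',p')$. This covers an infinite zone.
- If it is a waiting state, let $\sigma$ fix the triple. This does not occur for actual zones.

Triples with $J=H$ are also fixed. Since $|J|<|H|$ in the three cases above, the induction hypothesis gives formulas $\sigma^0_{x,y}$ expressing $\sigma(x)=y$ at $j$. Put
$$\sigma^{i+1}_{x,y}=\bigvee_z(\sigma^i_{x,z}\wedge\sigma^i_{z,y}).$$
The formulas $\sigma^N_{x,y}$ describe the $2^N$-th iterate of $\sigma$. By (a), this iterate sends the triple of the first zone to a triple whose last component is the state of $O$ at $e(j)$. A disjunction of these formulas is $\mathit{Pre}(O,c,q)$. Its length is at most
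$$(2^Nk)^{O(N)}\cdot\mathit{len}(r-1,\ m+N+1,\ 2^{O(N)}k).$$

*Step 2: the whole run.* Let $\rho$ be the $H$-run from $c$ at $j$. For $i\ge j$, compute $e(i)$ on the part of $\rho$ that starts at $i$. By (b), $i<e(i)\le e(i+1)$. Hence the possibly empty ranges
$$[j,e(j)),\quad[e(j),e(j+1)),\quad[e(j+1),e(j+2)),\ \dots$$
partition the positions of $\rho$. Let $g_i(p)$ be the state that $O$ reaches from $p$ by reading $\rho$ on $[e(i),e(i+1))$. This is $p$ if the range is empty, and the limit state if the range is infinite.

Apply Lemma 4.2 with $J=H$, in both directions. It shows that two $H$-runs starting at $i$, whose stores agree outside $H$, have the same $e(i)$ and coincide from $e(i)$ on. So the $H$-run from $c$ at $i$ has the same $e(i)$ and $e(i+1)$ as $\rho$, and it coincides with $\rho$ from $e(i)$ on.

It follows that $g_i(p)$ is the state at $e(i+1)$ of $O[H,p]$ on the $H$-run from $c$ at $i$, where a waiting state is read as $p$. Thus $g_i(p)=q$ is expressed at $i$ by a disjunction of formulas
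$$[c\mapsto d]\wedge\mathsf X\,\mathit{Pre}(O',\,c\oplus_Hd,\,q').$$
Here $O'$ is $O[H,p]$ started in the state that it reaches on $(c,d)$, and $q'$ ranges over the states read as $q$. Lemma 4.1 applies to the maps $g_i$, and the required formula is
$$\bigvee_p\big(\mathit{Pre}(O,c,p)\wedge\Lambda_{p,q}\big).$$

Altogether,
$$\mathit{len}(r,m,k)\le(2^Nk)^{O(N+m)}\cdot\mathit{len}(r-1,\ m+2N+1,\ 2^{O(N)}k).$$
Starting from $r=N$ and $m,k\le4$, all recursive calls have $m=O(N^2)$ and $k=2^{O(N^2)}$. Each of the $N$ levels therefore contributes a factor $2^{O(N^4)}$. ∎

### 4.2 The upper bounds

**Proposition 4.4.** *Let $\theta$ be a node formula and $N=\|\theta\|$. One can construct an LTL formula that agrees with $\theta$ at the first position of every infinite word. One can also construct state formulas of CTL\* and of finitary CTL\* that agree with $\theta$ at the root of every tree. All three have length $2^{O(N^6)}$.*

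*Proof.* List the subformulas $\theta_1,\dots,\theta_N=\theta$ bottom-up. The *true store* $c(y)$ records their truth values at $y^-$. At the root it is the zero vector.

For every store $c$, we define a formula $\theta_i^c$ of the target logic, a state formula in the two branching cases, such that
$$\theta_i\text{ holds at }y\iff\theta_i^{c(y)}\text{ holds at }y.\tag{1}$$
The formula $\theta_i^c$ will depend only on $c_1,\dots,c_{i-1}$, and also on $c_i$ when $\theta_i$ is an $\mathsf S$-formula.

Letters and Boolean connectives are treated homomorphically. Reading bits as truth constants, we put $\theta_i^c=c_h$ if $\theta_i=\mathsf Y\theta_h$, and $\theta_i^c=\theta_l^c\vee(\theta_h^c\wedge c_i)$ if $\theta_i=\theta_h\,\mathsf S\,\theta_l$.

Let $\theta_i=\exists\mathsf X(\theta_h\,\mathsf U\,\theta_l)$. Associate with every node $z$ a rule $a_z$, where $a_z(c)$ is defined as follows.

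- For $g<i$, entry $g$ is $*$ if $\theta_g$ has the form $\alpha\,\mathsf S\,\beta$ and $z$ satisfies $\alpha^c\wedge\neg\beta^c$. Otherwise it is the truth value of $\theta_g^c$ at $z$. This entry depends only on $c_1,\dots,c_{g-1}$.
- For $g\ge i$, entry $g$ is $*$.
- The output is $\mathit{yes}$ if $z$ satisfies $\theta_l^c$, it is $\mathit{no}$ if $z$ satisfies neither $\theta_l^c$ nor $\theta_h^c$, and it is $\mathit{go}$ otherwise.

Along any path, a run of these rules that starts with the first $i-1$ bits of the true store keeps those bits correct, by (1). Let $O$ be the four-state observer that skips the first position and then records the first output other than $\mathit{go}$. Let $\chi$ be the formula of Proposition 4.3 for $O$, the store $c_1\cdots c_{i-1}0\cdots0$, and the limit state $\mathit{yes}$. If $c=c(y)$, then $\theta_i$ holds at $y$ iff $\chi$ holds on the rules along some infinite path from $y$.

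Each letter of $\chi$ is expressed by a Boolean combination of $O(N)$ formulas that have already been constructed. Let $\chi'$ be the result of substituting these combinations. We take $\theta_i^c=\chi'$ for LTL and $\theta_i^c=\exists\chi'$ for CTL\*.

For finitary CTL\*, let $\sharp$ be the rule that writes nothing and outputs $\mathit{go}$. Since every node has a child, $\theta_i$ holds at $y$ iff $\chi$ holds on $a_{z_0}\cdots a_{z_{n-1}}\sharp^\omega$ for some trace $z_0\cdots z_n$ from $y$. We modify the substitution in two ways. At the last position, where $\mathsf X\top$ fails, each letter receives its value on $\sharp$. In addition, each subformula $\mathsf X\alpha$ of $\chi$ that is true on $\sharp^\omega$ becomes $\neg\mathsf X\neg\alpha$. By structural induction, the resulting formula $\chi''$ evaluates on $z_0\cdots z_n$ as $\chi$ does on the padded word, with position $n$ standing for the padding. We take $\theta_i^c=\exists_f\chi''$.

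Each of the $N$ stages multiplies the maximum length by at most $2^{O(N^5)}$. The required formula is $\theta_N^{0\cdots0}$. ∎

Composing Theorem 3.4 with Proposition 4.4 proves **Theorem 1.1(1)**. For $\mathsf{HS_{lin}}$ we apply them to each initial infinite path, and for $\mathsf{HS_{ct}}$ to the computation tree.

## 5 Matching lower bounds

One family of formulas serves for all three translations. Fix $n\ge4$ and let $\ell=2^n$. We use the letters $a_1,\dots,a_n,b,\#,\mathit{fst},\mathit{halt}$.

For $v\subseteq\{0,\dots,\ell-1\}$, the *block* of $v$ is a chain of $\ell+1$ states. For $i<\ell$, state $i$ carries the binary code of $i$ on $a_1,\dots,a_n$, and it carries $b$ iff $i\in v$. The last state carries only $\#$. For a list $z=(z_1,\dots,z_k)$ of such sets, the *branch* of $z$ consists of the blocks of $z_1,\dots,z_k$, followed by a state that has a self-loop and carries only $\mathit{halt}$.

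For a finite non-empty set $Z$ of lists, the structure $\mathcal K(v,Z)$ starts with the block of $v$, whose first $\ell$ states also carry $\mathit{fst}$. The last state of this block has an edge to the start of a separate branch for each $z\in Z$. We say that $z$ *avoids* $v$ if no $z_i$ is a subset of $v$.

Let $\mathit{left}(\varphi)=\langle B\rangle(\mathit{pt}\wedge\varphi)$ and $\mathit{right}(\varphi)=\langle E\rangle(\mathit{pt}\wedge\varphi)$. Define
$$\begin{aligned}
\mathit{out}&=\mathit{pt}\wedge b\wedge\langle\bar E\rangle\Big(\mathit{left}(\mathit{fst}\wedge\neg b)\wedge\bigwedge_{i=1}^n\big(\mathit{left}(a_i)\leftrightarrow\mathit{right}(a_i)\big)\Big),\\
\mathit{bad}&=\mathit{left}(\#)\wedge\mathit{right}(\#)\wedge\neg\langle D\rangle\mathit{out},\\
\psi_n&=\mathit{pt}\to\langle\bar B\rangle\big(\mathit{right}(\mathit{halt})\wedge\neg\langle D\rangle\mathit{bad}\big).
\end{aligned}$$
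The length of $\psi_n$ is $O(n)$.

**Lemma 5.1.** *$\mathcal K(v,Z)\models_{\sf ct}\psi_n$ iff some $z\in Z$ avoids $v$. If $Z$ is a singleton, the same holds for $\models_{\sf lin}$.*

*Proof.* The formula $\mathit{out}$ holds at state $i$ of the block of $z_j$ iff $i\in z_j\setminus v$. Hence $\mathit{bad}$ holds exactly on the intervals between two distinct $\#$-nodes that enclose only blocks of subsets of $v$. The formula $\psi_n$ asks for a path from the root to a $\mathit{halt}$-node that contains no such interval. If $Z$ is a singleton, there is only one initial infinite path, so the two semantics coincide. ∎

### 5.1 LTL and CTL\*

**Theorem 5.2.** *Let $\chi$ be an LTL formula equivalent to $\psi_n$ in $\mathsf{HS_{lin}}$, or a CTL\* formula equivalent to $\psi_n$ in $\mathsf{HS_{ct}}$. Then $\|\chi\|\ge\binom{\ell}{\ell/2}$.*

*Proof.* We use only the structures $\mathcal K(v,\{z\})$. Path quantifiers can be erased on them, so we may assume that $\chi$ is in LTL. The truth of $\chi$ then depends only on $v$ and on the set of subformulas true at the start of the branch of $z$.

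For every family $S$ of sets of size $\ell/2$, fix a list $z_S$ enumerating $S$. A set $v$ of size $\ell/2$ is avoided by $z_S$ iff $v\notin S$. By Lemma 5.1, distinct families give distinct sets of subformulas. Hence $2^{\|\chi\|}\ge2^{\binom{\ell}{\ell/2}}$. ∎

### 5.2 Finitary CTL\*

The quantifier $\exists_f$ cannot be erased even on a single path, because it chooses an endpoint with which the earlier positions can be compared. We therefore use branching. We show that every branch avoiding $v$ must contain a trace that certifies this, and that a small formula has too few certificates.

**Theorem 5.3.** *Every finitary CTL\* formula $\chi$ equivalent to $\psi_n$ in $\mathsf{HS_{ct}}$ satisfies $\|\chi\|\ge2^{\Omega(\ell)}$.*

*Proof.* Let $s=\|\chi\|$ and $k=\lfloor(8/7)^\ell/4\rfloor$. We may assume $s\le k$. All lists in this proof have length $k$.

The *type* of a trace is the set of subformulas of $\chi$ true at its first position. There are at most $2^s$ types. Let $T(z)$ be the set of types of the traces that start at the first state of the branch of $z$.

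*Claim 1. Whether $\mathcal K(v,Z)\models\chi$ depends only on $v$ and $\bigcup_{z\in Z}T(z)$.*

Let $W$ be the set of types of the traces that start at successors of a state $x$. The truth of a subformula on a trace $x\rho$ is determined by the label of $x$, the set $W$, and the type of $\rho$ or the fact that $\rho$ is empty. This follows by structural induction. For $\mathsf U$ we use its one-step unfolding, and for $\exists_f$ we range over $W$ and the empty continuation. So the set of types of traces from $x$ is determined by its label and $W$. Applying this backwards along the block of $v$ proves the claim.

*Claim 2. $|T(z)|\le k(\ell+2)$.*

There are $k(\ell+1)$ traces that do not reach the final state $x$ of the branch. By structural induction, a formula of $\mathsf X$-nesting depth $d$ has the same value on all traces $x^j$ with $j>d$. For $\mathsf U$, this uses the idempotence of the Boolean map $t\mapsto\beta\vee(\alpha\wedge t)$. So the traces $x^j$ have at most $s$ types. The type of a trace that reaches $x$ is determined by the type of its maximal suffix $x^j$. Hence $|T(z)|\le k(\ell+1)+s$, which proves the claim.

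For a type $\tau$, define
$$U_\tau=\{v:\text{every list }z\text{ with }\tau\in T(z)\text{ avoids }v\}.$$

*Claim 3. If $z$ avoids $v$, then $v\in U_\tau$ for some $\tau\in T(z)$.*

Let $Z$ be the set of lists that do not avoid $v$. It is non-empty, since it contains $(\emptyset,\dots,\emptyset)$. If the claim fails, then $T(z)\subseteq\bigcup_{z'\in Z}T(z')$. By Claim 1, $\chi$ does not distinguish $\mathcal K(v,Z)$ from $\mathcal K(v,Z\cup\{z\})$. This contradicts Lemma 5.1.

Now let $\nu$ be the distribution of the union of two independent uniformly random subsets of $\{0,\dots,\ell-1\}$. Put $\varepsilon=1/(2k(\ell+2))$, and call a type $\tau$ *large* if $\nu(U_\tau)\ge\varepsilon$. Choose the entries of a list $z$ independently and uniformly. We bound the probability that $T(z)$ contains a large type in two ways.

For the lower bound, note that a uniform set is contained in an independent $\nu$-random set with probability $(7/8)^\ell$. So the sets not avoided by $z$ have expected $\nu$-measure at most $k(7/8)^\ell\le1/4$. By Markov's inequality, with probability at least $1/2$ the sets avoided by $z$ have measure at least $1/2$. In that event, $T(z)$ contains a large type by Claims 2 and 3.

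For the upper bound, fix a large type $\tau$, and let $D$ be the family of all subsets of members of $U_\tau$. If $u\cup u'\in U_\tau$, then both $u$ and $u'$ lie in $D$. For a uniform set $u$, this gives
$$\Pr[u\in D]^2\ge\nu(U_\tau)\ge\varepsilon.$$
If $\tau\in T(z)$, then $z$ avoids every member of $U_\tau$, so no entry of $z$ lies in $D$. This has probability at most $(1-\sqrt\varepsilon)^k\le e^{-k\sqrt\varepsilon}$.

Summing over the large types gives $1/2\le2^se^{-k\sqrt\varepsilon}$. Therefore
$$s+1\ge k\sqrt\varepsilon=\sqrt{\frac{k}{2(\ell+2)}}=2^{\Omega(\ell)}.\qquad∎$$

Since $\ell=2^n$, Theorems 5.2 and 5.3 prove **Theorem 1.1(2)**.

## 6 A characterization of $\mathsf{HS_{st}}$

### 6.1 Two-way finitary CTL\*

*Two-way finitary CTL\** extends finitary CTL\* with a quantifier $\exists_f^-$. The state formula $\exists_f^-\varphi$ holds at a state if some trace ending there, read backwards, satisfies $\varphi$. Thus $\mathsf X$ and $\mathsf U$ follow the reversed sequence, while nested quantifiers keep their meaning in the given structure.

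**Theorem 6.1.** *HS and two-way finitary CTL\* define the same properties of traces of Kripke structures. In particular, $\mathsf{HS_{st}}$ is as expressive as two-way finitary CTL\*.*

*Proof.* For a finite set $\Theta$ of state formulas, let $\rho_\Theta$ be the word over $\Gamma=2^\Theta$ that lists the members of $\Theta$ true at the states of $\rho$. By Proposition 2.1(1), the two-way logic defines exactly the properties $\rho_\Theta\in L$ with $L$ star-free. Let $\lambda_L$ be a formula defining this property.

We translate HS by induction. A letter $p$ becomes $\mathsf Gp$, and Boolean connectives are immediate. Suppose that $\psi$ corresponds to $\Theta$ and $L$. Then $\langle B\rangle\psi$ and $\langle E\rangle\psi$ correspond to $L\Gamma^+$ and $\Gamma^+L$. With $M,M'$ ranging over the syntactic classes of $L$ in $\Gamma^+$, we have
$$\langle\bar B\rangle\psi\equiv\bigvee_{MM'\subseteq L}\big(\lambda_M\wedge\mathsf F(\neg\mathsf X\top\wedge\exists_f\mathsf X\lambda_{M'})\big),$$
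$$\langle\bar E\rangle\psi\equiv\bigvee_{M'M\subseteq L}\big(\lambda_M\wedge\exists_f^-\mathsf X\lambda_{\mathrm{rev}(M')}\big).$$

The converse extends the argument of [3], by induction on the nesting of quantifiers. Suppose that every member of $\Theta$ is expressed in HS on one-state traces. For $P\subseteq\Theta$, HS can say that every one-state subtrace satisfies exactly the members $P$ of $\Theta$. Substituting these formulas into the BE formula of Proposition 2.2(1) gives an HS formula $\psi_L$ for $\rho_\Theta\in L$. On one-state traces, $\exists_f\lambda_L$ is then expressed by $\langle\bar B\rangle^=\psi_L$, and $\exists_f^-\lambda_L$ by $\langle\bar E\rangle^=\psi_{\mathrm{rev}(L)}$. ∎

### 6.2 The common fragment with CTL\*

Equivalence concerns finite structures only, so we cannot simply replace a structure by its computation tree. Descending automata provide a finite substitute.

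**Lemma 6.2.** *For every HS formula $\psi$ and every finite $\mathcal K$, there is a finite $\mathcal K'$ such that $\mathcal C(\mathcal K')$ is isomorphic to $\mathcal C(\mathcal K)$, and $\mathcal K'\models_{\sf st}\psi$ iff $\mathcal K\models_{\sf ct}\psi$.*

*Proof.* We may assume that $\psi$ uses only the four basic modalities. Fix descending automata for all its subformulas, and let $\Xi$ be the set of subformulas of their tests. Identify two nodes of $\mathcal C(\mathcal K)$ if they are copies of the same state of $\mathcal K$ and have the same true store with respect to $\Xi$. Let $\mathcal K'$ be the finite quotient and $h$ the quotient map.

By (1), identified nodes satisfy the same members of $\Xi$, so their corresponding children are identified too. Hence $h$ maps the children of each node $y$ bijectively onto the successors of $h(y)$. It follows that the computation trees are isomorphic, and that every trace of $\mathcal K'$ lifts from every preimage of its first state. Moreover, two traces with the same image give the same values to all tests, so they satisfy the same subformulas of $\psi$.

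We show by induction on a subformula $\varphi$ that a trace $\rho$ of $\mathcal C(\mathcal K)$ satisfies $\varphi$ iff $h(\rho)$ does. Lifting makes every case immediate except one direction for $\langle\bar E\rangle$. Suppose that a proper left extension $\sigma\,h(\rho)$ satisfies $\varphi$ in $\mathcal K'$. Lift it to a trace $\sigma'\rho'$ with $h(\rho')=h(\rho)$. By the induction hypothesis, $\sigma'\rho'$ satisfies $\varphi$, so $\rho'$ satisfies $\langle\bar E\rangle\varphi$. Since $\rho$ has the same image as $\rho'$, it satisfies $\langle\bar E\rangle\varphi$ as well. ∎

**Theorem 6.3.** *Suppose that, under the state-based semantics, $\psi$ does not distinguish finite structures with isomorphic computation trees. Then $\psi$ in $\mathsf{HS_{st}}$ is equivalent to $\psi$ in $\mathsf{HS_{ct}}$. Consequently, the properties expressible in both $\mathsf{HS_{st}}$ and CTL\* are exactly those expressible in finitary CTL\*.*

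*Proof.* With $\mathcal K'$ as in Lemma 6.2, we have $\mathcal K\models_{\sf st}\psi$ iff $\mathcal K'\models_{\sf st}\psi$ iff $\mathcal K\models_{\sf ct}\psi$. The hypothesis holds whenever $\psi$ is equivalent to a CTL\* formula. Proposition 2.2(2) now gives both inclusions of the second statement. ∎

In particular, the doubly exponential upper bound also applies to every $\mathsf{HS_{st}}$ formula that has a CTL\* equivalent.

### 6.3 The common fragment with LTL

A language $L$ of infinite words is a *safety* language if every word outside $L$ has a finite prefix with no extension in $L$. Bozzelli et al. [3] showed that $\mathsf Fp$ cannot be expressed in $\mathsf{HS_{st}}$. We generalize their pair of structures to every non-safety formula.

**Theorem 6.4.** *Let $\chi$ be an LTL formula with language $L$. The following are equivalent: (i) $L$ is a safety language; (ii) $\chi$ is expressible in BE; (iii) $\chi$ is expressible in $\mathsf{HS_{st}}$; (iv) $\chi$ is expressible in $\mathsf{HS_{ct}}$.*

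*Proof.* If $L$ is a safety language, then $\mathcal K\models\chi$ iff the labelling of every initial trace is a prefix of a word of $L$. By Propositions 2.1 and 2.2(1), this condition on traces is BE-definable. So (i) implies (ii). The three semantics coincide on BE, so (ii) implies (iii). By Theorem 6.3, (iii) implies (iv).

Assume (iv). Then $\chi$ is equivalent to a finitary CTL\* formula $\varphi_0$, and hence to the state formula $\neg\exists_f\neg\varphi_0$. Suppose that $L$ is not a safety language. The words outside $L$ all of whose prefixes extend into $L$ form a non-empty $\omega$-regular set, which contains some word $uv^\omega$. Let $h$ be a threshold for $L$. There is an ultimately periodic $w$ with $uv^hw\in L$, and so $uv^jw\in L$ for all $j\ge h$.

Let $\mathcal M_j$ be a chain for $uv^j$ followed by a lasso for $w$. Let $\mathcal K_j$ have one more edge, from the last to the first state of the first copy of $v$. For all large $j$, we have $\mathcal M_j\models\chi$ and $\mathcal K_j\not\models\chi$. The following claim therefore gives a contradiction.

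*Claim. For every state formula $\theta$ of finitary CTL\* there is $d$ such that, for all $j>d$, the formula $\theta$ has the same value in $\mathcal M_j$ and $\mathcal K_j$ at each state, and it labels the first $j-d$ copies of $v$ identically.*

We use structural induction. Only the case $\theta=\exists_f\varphi$ needs an argument. Label the states with the letters and the outermost quantified subformulas of $\varphi$. Let $d$ work for all of these, and let $V$ be the common labelling of the first $j-d$ copies of $v$. The condition that some finite prefix satisfies $\varphi$ defines a first-order language of infinite labellings. Let $h'$ be its threshold, and let $j>d+h'$.

From a state after the first copy of $v$, both structures have the same unique path. From any other state, every trace of $\mathcal K_j$ extends to an infinite path that leaves the added cycle. The labelling of such a path is that of the path in $\mathcal M_j$, with extra copies of $V$ inserted next to at least $h'$ consecutive copies. Hence $\theta$ has the same value in both structures.

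Finally, take corresponding states in the first $j-d-h'$ copies. Their paths in $\mathcal M_j$ have labellings $V'V^iW$, with the same $V'$ and $W$ and with $i\ge h'$. So they agree on $\theta$, and $d+h'$ works for $\theta$. ∎

Theorems 6.1, 6.3, and 6.4 together prove **Theorem 1.2**.

## 7 Conclusions and future work

Under homogeneity, the translations of $\mathsf{HS_{lin}}$ into LTL and of $\mathsf{HS_{ct}}$ into finitary CTL\* or CTL\* cost exactly two exponentials. The additional expressive power of $\mathsf{HS_{st}}$ is precisely that of quantification over finite backward paths, and it adds no property that is invariant under unwinding.

Three quantitative questions are not settled here. Our lower bounds use linearly many letters, and we have not determined the exact top exponent for a fixed set of letters. When the input is measured by its number $m$ of distinct subformulas, our bounds on the top exponent are $\Omega(m)$ and $O(m^2)$. Finally, we have not determined the optimal cost of the converse translation, from finitary CTL\* into $\mathsf{HS_{ct}}$.
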